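\documentclass[11pt,oneside]{amsart}
\usepackage{amssymb,hyperref}
\usepackage[scale=0.7]{geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[A square-root law for mixed-integer scenario programs]{Beyond the Union Bound in Chance-Constrained Convex Mixed-Integer Optimization: {\small A Square-Root Law and Doignon's Theorem Modulo $q$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scenario method replaces a convex chance constraint by $N$ sampled constraints. For problems with $n$ integer variables of range $R$, two kinds of estimates on $N$ are available. The Helly-type bound of De Loera, La Haye, Oliveros and Rold\'an-Pensado grows like $2^n$. The union bound over the integer points grows like $n\log R$.

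We make two contributions. First, we show that the dependence on the range obeys a square-root law. Up to a factor $O(\log n)$, the worst-case sample size for pure integer problems grows like $n\sqrt{\log R}$, until it levels off at order $n^2$ when $\log R$ reaches $n^2$. More generally, we determine the worst-case sample size up to that factor for all numbers of integer and continuous variables and all ranges. The scenario program is not modified, and no nondegeneracy is assumed.

Second, we prove the Helly-type theorem behind the upper bound. If convex sets share exactly one lattice point, then few of them isolate that point within its residue class modulo $q$, and their number can be traded against $\log q$. The theorem also yields polynomial sample sizes for variables with modular restrictions, whatever the moduli.
\end{abstract}

\maketitle

\section{Introduction}

A chance-constrained program asks for a cheapest decision that satisfies a random constraint with probability at least $1-\epsilon$. The scenario method of Calafiore and Campi \cite{CC} draws $N$ independent constraints, enforces all of them, and returns the optimum. One wants to know how large $N$ must be for this optimum to meet the chance constraint with confidence $1-\delta$. For convex constraints in $d$ continuous variables, the answer has order $(d+\ln(1/\delta))/\epsilon$ \cite{CG}.

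Now suppose that there are $n$ integer and $k$ continuous variables. The main theorem of De Loera, La Haye, Oliveros and Rold\'an-Pensado \cite{DLOR} shows that
\begin{equation}\label{old}
N\ \geq\ \frac{2(h-1)}{\epsilon}\ln\frac1\epsilon+\frac2\epsilon\ln\frac1\delta+2(h-1)
\end{equation}
samples suffice, where $h$ is the Helly number of the domain, here $h=2^n(k+1)$. See also \cite{CLF}. If the integer part of the decision has only $M$ possible values, a union bound gives order $(k+\ln M+\ln(1/\delta))/\epsilon$ instead \cite{LA,ESL}. We show that both estimates can be far from the truth at the same time.

\noindent Our results fall into two parts.

\subsection*{A square-root law for the scenario method}
Let $S\subseteq\R^d$, let $K\subseteq\R^d$ be convex, and let $\Omega$ be a probability space. Let $f\colon\R^d\times\Omega\to\R$ be convex in its first argument and measurable in its second. The \emph{violation probability} of $x$ is $V(x)=\Pr[f(x,w)>0]$. Independent samples $w^1,\dots,w^N$ define the program
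\begin{align*}
SCP(N)=\min\quad & c^Tx\\
\text{subject to}\quad & f(x,w^i)\leq0,\quad i=1,\dots,N,\\
& x\in K\cap S.
\end{align*}
Its solution, with ties broken lexicographically, is denoted by $x_N$. For $0<\epsilon\leq1$ and $0<\delta<1$, we call $N$ \emph{sufficient} if
\[
\Pr[\,x_N\text{ exists and }V(x_N)>\epsilon\,]\leq\delta .
\]
In the mixed-integer case we write $d=n+k$ with $n\geq1$ and $k\geq0$. We let $\pi\colon\R^d\to\R^n$ be the projection to the first $n$ coordinates, and we put
\[
\ell=\lfloor\log_2n\rfloor+1 .
\]
Our main result replaces the term $\ln M$ of the union bound by roughly $\sqrt{n\ln M}$.

\begin{theorem}\label{main}
Let $S=\Z^n\times\R^k$, and suppose that $M=|\pi(K\cap S)|$ is finite and nonzero. Then every
\begin{equation}\label{new}
N\ \geq\ \frac{53}{\epsilon}\Bigl(\sqrt{n\ell\ln M}+n\ell^2+nk\Bigr)+\frac2\epsilon\ln\frac1\delta
\end{equation}
is sufficient.
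\end{theorem}

For instance, take a pure integer problem whose variables have $n$ binary digits each. The coefficient of $1/\epsilon$ is exponential in \eqref{old}, of order $n^2$ in the union bound, and of order $n^{3/2}\sqrt{\log n}$ in \eqref{new}. We will see that order $n^{3/2}$ is necessary.

The range need not be known in advance, or even be finite. It can be read off the solution.

\begin{coro}\label{post}
There is an absolute constant $C$ with the following property. Let $S=\Z^n\times\R^k$, let $K$ be any convex set, and let $N\geq1$. With probability at least $1-\delta$, if $x_N$ exists then
\[
V(x_N)\leq\frac CN\Bigl(n\sqrt{\ell\beta}+n\ell^2+nk+\ln\frac1\delta\Bigr),
\qquad\text{where }\beta=\bigl\lceil\log_2(2\|\pi(x_N)\|_\infty+2)\bigr\rceil .
\]
\end{coro}

We derive Theorem \ref{main} from a sampling principle that holds for every $S$. It requires one definition. Write $x\prec y$ if $(c^Tx,x_1,\dots,x_d)$ precedes $(c^Ty,y_1,\dots,y_d)$ lexicographically. The word \emph{least}, applied to points, refers to this order. Given sets $C_1,\dots,C_m$ and $J\subseteq[m]=\{1,\dots,m\}$, put $C_J=\bigcap_{i\in J}C_i$, with $C_\emptyset=\R^d$.

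\begin{definition}
Let $\cP$ be a partition of $K\cap S$. Its \emph{support number} $s(\cP)$ is the smallest integer $s\geq1$ with the following property. Whenever $C_1,\dots,C_m$ are convex and $K\cap S\cap C_{[m]}$ has a least point $x$, lying in the class $P\in\cP$, there is a set $J\subseteq[m]$ with $|J|\leq s$ such that $x$ is the least point of $P\cap C_J$.
\end{definition}

\begin{theorem}\label{partition}
Let $S\subseteq\R^d$ be arbitrary, and let $\cP$ be a finite partition of $K\cap S\neq\emptyset$ with finite support number. Then every
\[
N\ \geq\ \frac1\epsilon\Bigl(5\,s(\cP)+2\ln|\cP|+2\ln\frac1\delta\Bigr)
\]
is sufficient.
\end{theorem}

The two known estimates correspond to two extreme partitions. The partition with one class gives \eqref{old}, with $\ln(1/\epsilon)$ replaced by a constant. The partition by the value of $\pi(x)$ gives the union bound. We use the residue of $\pi(x)$ modulo a suitable $q$. The next theorem shows that no argument can do much better.

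\begin{theorem}\label{sharp}
Let $2\leq R\leq\infty$, $\lambda=\log_2R$, $\epsilon\leq1/4$ and $\delta\leq1/2$. Let $N^*$ be the smallest integer such that every $N\geq N^*$ is sufficient for all problems with $S=\Z^n\times\R^k$ and $\|\pi(x)\|_\infty\leq R$ on $K$. For $\tau\geq1$ put
\[
\Phi_\tau=k+n\min\bigl\{\lambda,\ k+\tau\sqrt\lambda,\ k+n\bigr\}.
\]
Then, for absolute constants $c_1,c_2>0$,
\[
\frac{c_1}{\epsilon}\Bigl(\Phi_1+\ln\frac1\delta\Bigr)\ \leq\ N^*\ \leq\ \frac{c_2}{\epsilon}\Bigl(\Phi_\ell+\ln\frac1\delta\Bigr).
\]
\end{theorem}

The two sides differ by a factor $O(\ell)$ at most. They agree up to a constant if $k\geq\min\{\lambda,\ell\sqrt\lambda,n\}$ or if $\lambda\geq n^2$.

\subsection*{Doignon's theorem modulo $q$}
The Helly number $h(S)$ is the smallest $h$ such that every finite family of convex sets with no common point in $S$ contains at most $h$ members with no common point in $S$. Doignon \cite{Doi} proved that $h(\Z^n)=2^n$, and more generally $h(\Z^n\times\R^k)=2^n(k+1)$ \cite{Hof,AW}. The standard extremal example suggests that residue classes behave differently.

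\begin{example}
Let $K=[0,1]^n$. For each nonzero $v\in\{0,1\}^n$, let $C_v=\conv(\{0,1\}^n\setminus\{v\})$. The origin is the only integer point common to these sets, and this fails if any one of the $2^n-1$ sets $C_v$ is omitted. Yet none of them is needed to isolate the origin in $K\cap2\Z^n$.
\end{example}

Our second contribution is a general statement of this kind.

\begin{theorem}\label{doignon}
Let $S=\Z^n\times\R^k$, let $\rho\geq2$ be an integer, and let $q=(17\rho n^3)^\ell$. Let $K,C_1,\dots,C_m$ be convex sets with $K\cap C_{[m]}\cap S=\{0\}$, and put $M=|\pi(K\cap S)|\leq\infty$. Then there is a set $J\subseteq[m]$ with
\[
|J|\ \leq\ 2k+\min\Bigl\{8n(k+1)+8\,\frac{\ln M}{\ln\rho},\ \ 2n(n+k)\Bigr\}
\]
such that $K\cap C_J\cap(q\Z^n\times\R^k)=\{0\}$.
\end{theorem}

The substance of the theorem is the first term of the minimum. The square root in Theorem \ref{main} comes from balancing $\ln M/\ln\rho$ against $n\ln q$, the logarithm of the number of residue classes.

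The motivating examples of \cite{DLOR} have modular restrictions: the integer variables must avoid $\mu$ translated sublattices. Our method covers these domains too.

\begin{coro}\label{modular}
Let $S=\bigl(\Z^n\setminus(L_1\cup\dots\cup L_\mu)\bigr)\times\R^k$, where each $L_i$ is a coset of a subgroup of $\Z^n$. Then Theorem \ref{main} holds for $S$, with $M=|\pi(K)\cap\Z^n|$, once $2n\mu/\epsilon$ is added to the right side of \eqref{new}. For an arbitrary convex set $K$, a sample size of order $(n(n+k+\mu)+\ln(1/\delta))/\epsilon$ is sufficient.
\end{coro}

\section{Sample sizes for the scenario method over a partitioned domain}\label{sampling}

We first fix two conventions. As is customary, we assume that the least points of sampled feasible sets depend measurably on the sample; see \cite{ESL} for a discussion. We also write $K_{\prec x}=\{y\in K:y\prec x\}$ and $K_{\preceq x}=\{y\in K:y\preceq x\}$. Both sets are convex.

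The following lemma collects the support numbers we need. Part (3) uses Theorem \ref{doignon}, which is proved in Section \ref{geometry}.

\begin{lemma}\label{support}
\begin{enumerate}
\item For any $S$, the partition with one class has support number at most $\max\{1,h(S)-1\}$.
\item For $S=\Z^n\times\R^k$, the partition by the value of $\pi(x)$ has support number at most $\max\{1,k\}$.
\item For $S$, $\rho$, $q$ and $M$ as in Theorem \ref{doignon}, the partition by the residue of $\pi(x)$ modulo $q$ has at most $q^n$ classes. Its support number is at most the bound on $|J|$ in that theorem.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be the least point of $K\cap S\cap C_{[m]}$. Part (1) is the argument of \cite{DLOR}. The sets $K_{\prec x},C_1,\dots,C_m$ have no common point in $S$, so the same holds for a subfamily of size at most $h(S)$. This subfamily includes $K_{\prec x}$, because $x$ lies in all the other sets. For (2), argue in the same way with Helly's theorem in the $k$-dimensional flat $\{\pi(x)\}\times\R^k$. For (3), translate $x$ to the origin and apply Theorem \ref{doignon} with $K_{\preceq x}$ in place of $K$.
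\end{proof}

The next proof is a sample compression argument \cite{FW}. The device of grouping the sample into batches, which removes the factor $\ln(1/\epsilon)$, is taken from Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}.

\begin{proof}[Proof of Theorem \ref{partition}]
Let $s=s(\cP)$. Split the $N$ samples into $2s$ fixed batches, each of size at least $\lfloor N/(2s)\rfloor$. Let $C_i$ be the convex set of points that satisfy every constraint in batch $i$. For $P\in\cP$ and $J\subseteq[2s]$ with $|J|=s$, let $x_{P,J}$ be the least point of $P\cap C_J$, if there is one.

If $x_N$ exists, then it equals some $x_{P,J}$. Indeed, the definition of $s$ provides a suitable $J$ with $|J|\leq s$, and $J$ may be enlarged because $x_N$ lies in every $C_i$.

Fix $P$ and $J$. At least $N/2-s$ samples lie outside the batches in $J$, and they are independent of $x_{P,J}$. So the probability that $x_{P,J}$ exists, has $V(x_{P,J})>\epsilon$, and satisfies all the sampled constraints is at most $(1-\epsilon)^{N/2-s}\leq e^{s-\epsilon N/2}$. Summing over $P$ and $J$ gives
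\[
\Pr[\,x_N\text{ exists and }V(x_N)>\epsilon\,]\leq|\cP|\,4^s e^{s-\epsilon N/2}\leq\bigl(4e^{-3/2}\bigr)^s\delta<\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\theta=\sqrt{\ln M/(n\ell)}$ and $\rho=\lceil2e^\theta\rceil$, so that $\theta<\ln\rho\leq\theta+\ln3$. Let $\cP$ be the partition in Lemma \ref{support}(3). Since $\ln M/\ln\rho\leq n\ell\theta$ and $2\ln(51n^3)\leq13\ell$, we have
\begin{align*}
5s(\cP)+2\ln|\cP|&\leq 10k+40n(k+1)+40n\ell\theta+2n\ell\bigl(\theta+\ln(51n^3)\bigr)\\
&\leq 42\sqrt{n\ell\ln M}+53n\ell^2+50nk .
\end{align*}
Now apply Theorem \ref{partition}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{post}]
For $b\geq1$, let $K_b=\{x\in K:\|\pi(x)\|_\infty\leq2^{b-1}-1\}$. Then $|\pi(K_b\cap S)|\leq2^{bn}$. Put
\[
\delta_b=\frac{\delta}{b(b+1)},\qquad
\epsilon_b=\frac1N\Bigl(53\bigl(n\sqrt{\ell b}+n\ell^2+nk\bigr)+2\ln\frac1{\delta_b}\Bigr).
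\]
If $x_N$ exists and $\beta=b$, then $x_N$ also solves the scenario program over $K_b$. By Theorem \ref{main}, the probability that $\beta=b$ and $V(x_N)>\epsilon_b$ is at most $\delta_b$. (This is trivial if $\epsilon_b>1$ or $K_b\cap S=\emptyset$.) Finally, $\sum_b\delta_b=\delta$ and $\ln(b(b+1))\leq2\sqrt b$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{sharp}]
Here $\ln M\leq n\ln(2R+1)=O(n\lambda)$. Theorem \ref{partition} with Lemma \ref{support}(2) gives the first term of the minimum in $\Phi_\ell$. With Lemma \ref{support}(3) and $\rho=2$ it gives the third, because then $n\ln q=O(n\ell^2)=O(n^2)$. If $\ell^2\leq\lambda<\infty$, the second term follows from Theorem \ref{main}, since $n\ell^2\leq n\ell\sqrt\lambda$. If $\lambda<\ell^2$, the second term exceeds the first.
\end{proof}

\begin{proof}[Proof of Corollary \ref{modular}]
We use the theorem of Crittenden and Vanden Eynden \cite{CV}: if $\mu$ residue classes of integers cover $1,\dots,2^\mu$, then they cover $\Z$.

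Let $x$ be the least point of $K\cap S\cap C_{[m]}$, and let $S'=x+(2^\mu\Z^n\times\R^k)$. We claim that $K_{\preceq x}\cap C_{[m]}\cap S'=\{x\}$. Suppose that this set contains $y\neq x$, and put $y_t=x+2^{-\mu}t(y-x)$ for $t\in\Z$. Then $\pi(y_t)\in\Z^n$. For $1\leq t\leq2^\mu$, the point $y_t$ lies in $K_{\prec x}\cap C_{[m]}$, so it is not in $S$. Hence the sets $\{t:\pi(y_t)\in L_i\}$ cover $1,\dots,2^\mu$. Each of them is empty, a singleton or a residue class, and none contains $0$. So each lies in a residue class that avoids $0$. This contradicts the quoted theorem and proves the claim.

Apply Theorem \ref{doignon} after the translation and scaling that take $S'$ to $\Z^n\times\R^k$ and $x$ to $0$. It shows that the partition of $K\cap S$ by residues modulo $2^\mu q$ has support number at most the bound in Lemma \ref{support}(3). The estimate for $\ln|\cP|$ grows by $n\mu\ln2$. The two assertions follow by choosing $\rho$ as in the proof of Theorem \ref{main}, and $\rho=2$, respectively.
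\end{proof}

We end this section by comparing our bounds with the closest earlier ones. Calafiore, Lyons and Fagiano \cite{CLF} bounded the violation probability of mixed-integer scenario programs by a binomial tail with exponentially many terms. Calafiore \cite{Cal} recently found the exact worst-case probability that a given number of constraints determine the solution while its violation is large. Together with Lemma \ref{support}(1), that result gives order $(h(S)+\ln(1/\delta))/\epsilon$, as does \cite{BHMZ}. So the removal of $\ln(1/\epsilon)$ from \eqref{old} is not new.

For $k=0$, Luedtke and Ahmed \cite{LA} showed that $N\geq\epsilon^{-1}\ln(M/\delta)$ is sufficient. Mohajerin Esfahani, Sutter and Lygeros \cite[Theorem 4.1]{ESL} treated finite unions of convex programs, which covers $k>0$. Theorem \ref{main} has smaller order than these bounds when $(\ln M)/n$ is large compared with $\ell^2+k$. Theorem \ref{sharp} shows that they have the optimal order when $\lambda\leq k$.

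The a posteriori theory of Campi, Garatti and Ramponi \cite{CGR} certifies a solution from the size of a subsample that reproduces it, but it does not predict that size. Bounds based on VC dimension \cite{LL} can be smaller than ours, but they restrict the form of $f$. Cheng, Zheng, Molinaro and Basu \cite{CZMB} study a different problem with integer variables, the minimization of an expected loss.

\section{A Doignon-type theorem for residue classes}\label{geometry}

We now prove Theorem \ref{doignon}. As in Lenstra's algorithm \cite{Len}, we remove one integer dimension at a time along a direction of small lattice width. Working modulo $q$ means that only one lattice hyperplane has to be followed. Each step uses at most $2d$ of the sets $C_i$.

The key point is that a step which uses many sets can either be done with half as many, or else divides a certain count of lattice points by a large factor. Charging constraints to the shrinking of a body is familiar from cutting-plane methods and from online coresets \cite{WY}. Here the charge is made for a whole group of constraints at once.

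We use two classical results. The first is Steinitz's theorem: if finitely many vectors positively span $\R^k$, then at most $2k$ of them do (see \cite{Dav}). The second is the flatness theorem.

\begin{theorem}[{see \cite[Section VII.8]{Bar}}]\label{flat}
Let $\Lambda$ be a lattice of full rank in a $j$-dimensional Euclidean space, and let $B$ be a nonempty compact convex set disjoint from $\Lambda$. Then some nonzero vector $a$ of the dual lattice satisfies $\max_{z\in B}a^Tz-\min_{z\in B}a^Tz\leq j^{5/2}$.
\end{theorem}

This is usually stated for sets with nonempty interior. The general case follows by thickening $B$ slightly.

Fix the data of Theorem \ref{doignon} and put $S_q=q\Z^n\times\R^k$. Call a finite set $Y$ \emph{admissible} if $0\in Y\subseteq K\cap S_q$. Its \emph{rank} $\rk Y$ is the dimension of the linear span of $\pi(Y)$. Define
\[
Q(Y)=\conv Y\cap\bigcap_{i=1}^m\conv(Y\cap C_i),
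\qquad
\Psi(Y)=\Bigl|\pi\Bigl(S\cap\frac{\rk Y}{n}\conv Y\Bigr)\Bigr| .
\]
The polytope $Q(Y)$ lies in $K\cap C_{[m]}$, so $Q(Y)\cap S=\{0\}$. The number $\Psi(Y)$ is finite. Since admissible sets contain $0$, any admissible $Y'\subseteq Y$ satisfies
\begin{equation}\label{mono}
1\leq\Psi(Y')\leq\Psi(Y)\leq M .
\end{equation}

\begin{definition}
A \emph{certificate} for an admissible set $Y$, of \emph{length} $r$ and \emph{slack} $\sigma>0$, consists of a linear function $\alpha(x)=a^T\pi(x)$, affine functions $g_1,\dots,g_r$ on $\R^d$, indices $i_1,\dots,i_r\in[m]$, and a splitting $[r]=I_+\sqcup I_-$, such that:
\begin{enumerate}
\item[(a)] $\alpha(Y)\subseteq q\Z$ and $\alpha(Y)\neq\{0\}$;
\item[(b)] $g_e\geq0$ on $Y\cap C_{i_e}$ for each $e\in[r]$;
\item[(c)] $\alpha+\sum_{e\in I_+}g_e\leq\sigma$ and $-\alpha+\sum_{e\in I_-}g_e\leq\sigma$ on $Y$.
\end{enumerate}
Its \emph{remainder} is the admissible set $Y'=Y\cap C_{i_1}\cap\dots\cap C_{i_r}$.
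\end{definition}

On $Y'$ all the $g_e$ are nonnegative. So (c) gives $|\alpha|\leq\sigma$ and $\sum_eg_e\leq2\sigma$ there. In particular,
\begin{equation}\label{thin}
0\leq g_e\leq2\sigma\quad\text{on }\conv Y'\text{, for every }e .
\end{equation}
If $\sigma<q$, then (a) forces $\alpha$ to vanish on $Y'$, though it does not vanish on $Y$. Thus
\begin{equation}\label{drop}
\sigma<q\quad\Longrightarrow\quad\rk Y'<\rk Y .
\end{equation}

\begin{lemma}\label{start}
Every admissible set $Y$ of positive rank has a certificate of length at most $2d$ and slack $2n^{5/2}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the lattice of integer points in the span of $\pi(Y)$, and write $Q=Q(Y)$. Since $Q\cap S=\{0\}$, we have $\pi(Q)\cap\Lambda=\{0\}$. Choose $v\in\Lambda\setminus2\Lambda$. Then $(\pi(Q)-v)/2$ is disjoint from $\Lambda$. By Theorem \ref{flat}, and because $0\in Q$, there is a nonzero $a\in\Lambda^*$ such that $\alpha(x)=a^T\pi(x)$ satisfies $|\alpha|\leq2n^{5/2}$ on $Q$. Property (a) holds because $\pi(Y)$ lies in $q\Lambda$ and has the same span as $\Lambda$.

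Describe $\conv Y$ and each $\conv(Y\cap C_i)$ by finitely many affine inequalities $\varphi\geq0$. By linear programming duality, the function $\max_Q\alpha-\alpha$ is a nonnegative combination of the functions $\varphi$. A basic optimal dual solution uses at most $d$ of them. Discard the terms that come from $\conv Y$, which are nonnegative on $Y$. The remaining terms are the functions $g_e$ with $e\in I_+$. The same argument for $-\alpha$ gives those with $e\in I_-$.
\end{proof}

\begin{lemma}\label{halve}
Let $Y$ have a certificate of length $r$, slack $\sigma<q$ and remainder $Y'$, where $8(k+1)\leq r\leq2d$. Then $r\leq8n/3$, and at least one of the following holds:
\begin{enumerate}
\item[(i)] $\Psi(Y)\geq\rho^{r/8}\,\Psi(Y')$;
\item[(ii)] $Y$ has a certificate of length at most $r/2$ and slack $17\rho n^3\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $r\leq2n+2k\leq2n+r/4$, so $r\leq8n/3$. Put $p=\lceil r/8\rceil\leq n$ and $D=\rho n^2$. Note that $D$ divides $q$. Write $g=(g_1,\dots,g_r)$ as $g(x)=Gx+g(0)$, with $G\colon\R^d\to\R^r$ linear. Distances in $\R^r$ are taken in the maximum norm.

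Let $U_0=G(\{0\}\times\R^k)$. For $i=1,\dots,p$, as long as it is possible, choose $y_i\in Y$ with
\begin{equation}\label{far}
\dist(Gy_i,U_{i-1})>2D\sigma,
\end{equation}
and put $U_i=U_{i-1}+\R\,Gy_i$.

\smallskip
\emph{Case 1: all of $y_1,\dots,y_p$ can be chosen.} We prove (i). Let $X$ consist of $\Psi(Y')$ points of $S\cap\frac{\rk Y'}{n}\conv Y'$ with distinct projections. Then $X\subseteq\conv Y'$. Consider the points
\begin{equation}\label{sums}
x+\frac1D\sum_{i=1}^pt_iy_i,\qquad x\in X,\quad t\in\{0,1,\dots,\rho-1\}^p .
\end{equation}
They lie in $S$, because $y_i\in S_q$ and $D$ divides $q$. We have $\sum_it_i/D\leq1/n$, and $\rk Y'+1\leq\rk Y$ by \eqref{drop}. So they also lie in $\frac{\rk Y}{n}\conv Y$.

Suppose that $(x,t)$ and $(x',t')$ give points with the same projection. The difference of these points lies in $\{0\}\times\R^k$, so
\[
D\,G(x-x')+\sum_{i=1}^p(t_i-t_i')\,Gy_i\in U_0 .
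\]
By \eqref{thin}, $\|G(x-x')\|_\infty\leq2\sigma$. If $t\neq t'$, let $i$ be the largest index with $t_i\neq t_i'$. Then
\[
\dist(Gy_i,U_{i-1})\leq\frac{2D\sigma}{|t_i-t_i'|}\leq2D\sigma,
\]
contrary to \eqref{far}. Hence $t=t'$, and then $x=x'$. So the points \eqref{sums} have $\rho^p\Psi(Y')$ distinct projections, which proves (i).

\smallskip
\emph{Case 2: the process stops early.} We prove (ii). There is now a subspace $U\subseteq\R^r$ of dimension at most $k+p-1$ with $\dist(Gy,U)\leq2D\sigma$ for all $y\in Y$. Since $0\in Y'$, \eqref{thin} gives $\|g(0)\|_\infty\leq2\sigma$. Therefore
\begin{equation}\label{near}
\dist(g(y),U)\leq3D\sigma\qquad\text{for all }y\in Y .
\end{equation}

Let $I$ be $I_+$ or $I_-$, and suppose that it is not empty. Regard the coordinate functions $u\mapsto u_e$, for $e\in I$, as points of the dual space of $U$. By Carath\'eodory's theorem, their average is a convex combination of at most $k+p$ of them. So there are weights $\gamma_e\geq0$, at most $k+p$ of them nonzero, with
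\[
\sum_{e\in I}\gamma_e=|I|
\qquad\text{and}\qquad
\sum_{e\in I}(\gamma_e-1)u_e=0\quad\text{for all }u\in U .
\]
Since $\sum_{e\in I}|\gamma_e-1|\leq2r$, it follows from \eqref{near} that
\[
\Bigl|\sum_{e\in I}(\gamma_e-1)g_e(y)\Bigr|\leq6rD\sigma\leq16\rho n^3\sigma\qquad\text{for all }y\in Y .
\]
Do this for both $I_+$ and $I_-$. Replace each $g_e$ by $\gamma_eg_e$, and delete those with $\gamma_e=0$. Properties (a) and (b) persist, and (c) holds with slack $17\rho n^3\sigma$. The new length is at most $2(k+p)\leq2(k+1)+r/4\leq r/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{doignon}]
For each $J\subseteq[m]$ such that $K\cap C_J\cap S_q\neq\{0\}$, choose a nonzero point of that set. Let $Y_0$ consist of the chosen points and the origin. It is admissible, and it suffices to find a small $J$ with $Y_0\cap C_J=\{0\}$.

We claim that for every admissible $Y$ of positive rank there is a set $T\subseteq[m]$ such that $Y'=Y\cap C_T$ satisfies
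\begin{equation}\label{step}
\rk Y'<\rk Y,\qquad
|T|\leq\min\Bigl\{8(k+1)+8\log_\rho\frac{\Psi(Y)}{\Psi(Y')},\ 2d\Bigr\}.
\end{equation}
Start with the certificate of Lemma \ref{start}. While the current certificate has length at least $8(k+1)$ and fails (i), replace it using Lemma \ref{halve}(ii). If there is an $i$th replacement, then the initial length is at least $8\cdot2^{i-1}$ and at most $8n/3$. So $2^i<n$, and $i\leq\ell-1$. Every slack that occurs is therefore at most
\[
2n^{5/2}(17\rho n^3)^{\ell-1}<q,
\]
which justifies each use of Lemma \ref{halve}. The final certificate has length less than $8(k+1)$ or satisfies (i). Let $T$ be the set of its indices. Then \eqref{step} follows from \eqref{mono} and \eqref{drop}.

Apply the claim repeatedly, starting from $Y_0$. After at most $n$ steps we reach a set $Y=Y_0\cap C_{J_0}$ of rank zero, where $J_0$ is the union of the sets $T$. The logarithms in \eqref{step} telescope, so \eqref{mono} gives
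\[
|J_0|\leq\min\{8n(k+1)+8\log_\rho M,\ 2nd\}.
\]

If $k=0$, then $Y=\{0\}$ and we are done. Otherwise $Q(Y)\subseteq\{0\}\times\R^k\subseteq S$, so $Q(Y)=\{0\}$. Describe $\conv Y$ and the polytopes $\conv(Y\cap C_i)$ by linear inequalities in $\R^k$. The inequalities that are tight at $0$ have no nonzero common solution, so their normals positively span $\R^k$. By Steinitz's theorem, at most $2k$ of them already have no nonzero common solution. Add to $J_0$ the indices $i$ from which these inequalities come. The resulting set $J$ satisfies $Y_0\cap C_J=\{0\}$.
\end{proof}

\section{Lower bounds for the scenario method}\label{lower}

Our hard instances are families of constraints in which every subfamily has its own optimum.

\begin{definition}
A \emph{cube of order $t$} consists of a cost vector $c$ and polytopes $K,C_1,\dots,C_t$ with the following property. For each $I\subseteq[t]$, the cost has a unique minimizer $p_I$ on $K\cap S\cap C_I$, and $p_I\notin C_i$ for every $i\notin I$.
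\end{definition}

For example, a single variable, integer or continuous, carries a cube of order one: take $c=1$, $K=[0,1]$ and $C_1=\{1\}$. Cubes on disjoint sets of variables can be combined by taking the product of the sets $K$ and adding the costs. Their orders then add. Unused variables can be fixed at zero by $K$.

The next construction uses the same $b$ variables at $a$ different scales. Each scale takes up two further integer variables.

\begin{lemma}\label{cube}
For all $a,b\geq1$ there is a cube of order $ab$ in variables $z,u\in\Z^a$ and $y\in\R^b$, such that $0\leq z_j,u_j<4^b$ and $0\leq y_i<2^{a(b+1)}$ on $K$. It remains a cube if $y$ is required to be integral.
\end{lemma}

\begin{proof}
Put $B=2^{b+1}$, and identify subsets $I$ of $[a]\times[b]$ with zero-one matrices. Define the integer point $p_I=(z(I),u(I),y(I))$ by
\[
z_j(I)=\sum_{i=1}^b2^{i-1}I_{ji},\qquad u_j(I)=z_j(I)^2,\qquad y_i(I)=\sum_{j=1}^aB^{a-j}I_{ji}.
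\]
Let $K$ be the convex hull of all the $p_I$, and let $C_{(j,i)}=\conv\{p_I:I_{ji}=1\}$. The stated bounds hold on $K$. Take the cost
\[
c^Tx=\sum_{j=1}^a4^{2b(a-j)}\bigl(4^bz_j+u_j\bigr).
\]
On points of $K$ with $z$ and $u$ integral, this cost orders the vectors $(z_1,u_1,\dots,z_a,u_a)$ lexicographically.

Fix $I$. Clearly $p_I\in K\cap C_I$. Let $x=(z,u,y)\in K\cap C_I$ have $z$ and $u$ integral and $c^Tx\leq c^Tp_I$. Call a random zero-one matrix $H$ a \emph{representation} of $x$ if $\E\,p_H=x$. We show by induction on $j$ that in every representation, the first $j$ rows of $H$ equal those of $I$ almost surely.

Suppose that this holds for $j-1$. Then $z_\nu=z_\nu(I)$ and $u_\nu=u_\nu(I)$ for $\nu<j$. Put $\eta_i=\sum_{\nu<j}B^{a-\nu}I_{\nu i}$. If $I_{ji}=1$, then $x\in C_{(j,i)}$, so some representation has $(j,i)$ entry equal to $1$ almost surely. Hence $y_i\geq\eta_i+B^{a-j}$. On the other hand, every representation $H$ gives
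\[
y_i\leq\eta_i+B^{a-j}\Bigl(\E H_{ji}+\frac1{B-1}\Bigr).
\]
Thus $\E H_{ji}\geq I_{ji}-1/(B-1)$, and this is trivially true when $I_{ji}=0$ as well. It follows that
\[
z_j=\sum_{i=1}^b2^{i-1}\E H_{ji}\geq z_j(I)-\frac{2^b-1}{B-1}>z_j(I)-1 .
\]
Since $z_j$ is an integer, the cost inequality forces $z_j=z_j(I)$, and then $u_j\leq z_j^2$. The latter says that $\E\,z_j(H)^2\leq(\E\,z_j(H))^2$. So $z_j(H)=z_j(I)$ almost surely. Binary expansions are unique, so row $j$ of $H$ equals row $j$ of $I$. This completes the induction.

For $j=a$ we get $x=p_I$, so $p_I$ is the unique minimizer, whether or not $y$ must be integral. We also get that $H=I$ is the only representation of $p_I$. Hence $p_I\notin C_{(j,i)}$ when $I_{ji}=0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{sharp}]
We first find a cube of order $t\geq\Phi_1/49$ whose integer variables lie in $[0,R]$. Let $t$ be the largest order obtained from the following three constructions.

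First, one cube of order one for each variable gives $t\geq n+k$.

Second, apply Lemma \ref{cube} with $y$ continuous, $a=\lfloor n/2\rfloor$ and $b=\min\{k,\lfloor\lambda/2\rfloor\}$. If $a,b\geq1$, this gives
\[
t\geq n\min\{k,\lambda\}/12 .
\]
If $a=0$ or $b=0$, the same inequality follows from $t\geq n+k$.

Third, apply Lemma \ref{cube} with $y$ integral and $a=b=\lfloor\min\{n,\sqrt\lambda\}/3\rfloor$. If $b\geq1$, this cube has order $b^2$ and uses $3b$ integer variables. They are bounded by $2^{b(b+1)}\leq R$. Combining $\lfloor n/(3b)\rfloor$ copies gives
\[
t\geq nb/6\geq n\min\{n,\sqrt\lambda\}/36 .
\]
If $b=0$, the bound $t\geq n\min\{n,\sqrt\lambda\}/36$ follows from $t\geq n$. Altogether,
\[
\Phi_1\leq k+n\min\{k,\lambda\}+n\min\{n,\sqrt\lambda\}\leq49t .
\]

Now let $\Omega=\{0,1,\dots,t\}$, where each $i\geq1$ has probability $2\epsilon/t$. Put $f(x,0)=0$, and let $f(x,i)$ be the distance from $x$ to $C_i$. If $I$ is the set of nonzero sampled values, then $x_N=p_I$ and $V(x_N)=2\epsilon(1-|I|/t)$. So $V(x_N)>\epsilon$ exactly when $|I|<t/2$.

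If $N<t/(8\epsilon)$, then $\E|I|\leq2\epsilon N<t/4$. By Markov's inequality, $|I|<t/2$ with probability greater than $1/2\geq\delta$. If $N<\ln(1/\delta)/(4\epsilon)$, then $I=\emptyset$ with probability $(1-2\epsilon)^N\geq e^{-4\epsilon N}>\delta$. In neither case is $N$ sufficient. Therefore
\[
N^*\geq\frac1\epsilon\max\Bigl\{\frac t8,\ \frac14\ln\frac1\delta\Bigr\}\geq\frac1{12\epsilon}\Bigl(\frac{\Phi_1}{49}+\ln\frac1\delta\Bigr).\qedhere
\]
\end{proof}

\section{Concluding Remarks}

The Helly number counts the constraints needed to separate an optimum from all its competitors. For sampling purposes it is enough to separate it from the competitors in its own residue class, and this takes far fewer constraints. A related phenomenon was found by B\'ar\'any and Matou\v{s}ek \cite{BM}, who showed that the fractional Helly number of $\Z^n$ is only $n+1$. The modulus $q$ appears only in our analysis, so any exact solver for $SCP(N)$ with lexicographic tie-breaking enjoys the bounds. The upper bounds use the cost only through the convexity of $K_{\prec x}$ and $K_{\preceq x}$, so they also hold for convex costs.

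We have not closed the logarithmic gap in Theorem \ref{sharp}, and we have not optimized the constants. By Theorem \ref{main}, the gap is $O(\sqrt\ell)$ once $\lambda\geq\ell^3$. This factor comes from the repeated halving in Lemma \ref{halve}. For $\lambda\leq\ell^2$ we do not improve on the union bound. It remains open whether $\Phi_1$ is the exact order for all $n$, $k$ and $R$.

\begin{thebibliography}{99}

\bibitem{AW} G. Averkov and R. Weismantel, \emph{Transversal numbers over subsets of linear spaces}, Adv. Geom. \textbf{12} (2012), 19--28.

\bibitem{BM} I. B\'ar\'any and J. Matou\v{s}ek, \emph{A fractional Helly theorem for convex lattice sets}, Adv. Math. \textbf{174} (2003), 227--235.

\bibitem{Bar} A. Barvinok, \emph{A Course in Convexity}, Graduate Studies in Mathematics 54, Amer. Math. Soc., 2002.

\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy, \emph{Proper learning, Helly number, and an optimal SVM bound}, Proc. Conference on Learning Theory, 2020.

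\bibitem{Cal} G. C. Calafiore, \emph{Foundations and limits of risk guarantees for scenario decisions}, arXiv:2612.34351, 2026.

\bibitem{CC} G. C. Calafiore and M. C. Campi, \emph{The scenario approach to robust control design}, IEEE Trans. Automat. Control \textbf{51} (2006), 742--753.

\bibitem{CLF} G. C. Calafiore, D. Lyons and L. Fagiano, \emph{On mixed-integer random convex programs}, Proc. IEEE Conference on Decision and Control, 2012, 3508--3513.

\bibitem{CG} M. C. Campi and S. Garatti, \emph{The exact feasibility of randomized solutions of uncertain convex programs}, SIAM J. Optim. \textbf{19} (2008), 1211--1230.

\bibitem{CGR} M. C. Campi, S. Garatti and F. A. Ramponi, \emph{A general scenario theory for nonconvex optimization and decision making}, IEEE Trans. Automat. Control \textbf{63} (2018), 4067--4078.

\bibitem{CZMB} H. Cheng, Y. Zheng, M. Molinaro and A. Basu, \emph{Sample complexity of stochastic optimization with integer variables}, arXiv:2605.07239, 2026.

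\bibitem{CV} R. B. Crittenden and C. L. Vanden Eynden, \emph{Any $n$ arithmetic progressions covering the first $2^n$ integers cover all integers}, Proc. Amer. Math. Soc. \textbf{24} (1970), 475--481.

\bibitem{Dav} C. Davis, \emph{Theory of positive linear dependence}, Amer. J. Math. \textbf{76} (1954), 733--746.

\bibitem{DLOR} J. A. De Loera, R. N. La Haye, D. Oliveros and E. Rold\'an-Pensado, \emph{Beyond chance-constrained convex mixed-integer optimization: a generalized Calafiore--Campi algorithm and the notion of $S$-optimization}, arXiv:1504.00076, 2015. Journal version: J. Convex Anal. \textbf{25} (2018), 201--218.

\bibitem{Doi} J.-P. Doignon, \emph{Convexity in cristallographical lattices}, J. Geom. \textbf{3} (1973), 71--85.

\bibitem{FW} S. Floyd and M. Warmuth, \emph{Sample compression, learnability, and the Vapnik--Chervonenkis dimension}, Mach. Learn. \textbf{21} (1995), 269--304.

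\bibitem{Hof} A. J. Hoffman, \emph{Binding constraints and Helly numbers}, Ann. New York Acad. Sci. \textbf{319} (1979), 284--288.

\bibitem{LL} H. Lam and F. Li, \emph{General feasibility bounds for sample average approximation via Vapnik--Chervonenkis dimension}, arXiv:2103.01324, 2021.

\bibitem{Len} H. W. Lenstra, Jr., \emph{Integer programming with a fixed number of variables}, Math. Oper. Res. \textbf{8} (1983), 538--548.

\bibitem{LA} J. Luedtke and S. Ahmed, \emph{A sample approximation approach for optimization with probabilistic constraints}, SIAM J. Optim. \textbf{19} (2008), 674--699.

\bibitem{ESL} P. Mohajerin Esfahani, T. Sutter and J. Lygeros, \emph{Performance bounds for the scenario approach and an extension to a class of non-convex programs}, IEEE Trans. Automat. Control \textbf{60} (2015), 46--58; arXiv:1307.0345.

\bibitem{WY} D. P. Woodruff and T. Yasuda, \emph{High-dimensional geometric streaming in polynomial space}, Proc. IEEE Symposium on Foundations of Computer Science, 2022.

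\end{thebibliography}
\end{document}
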